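# The exact price of bang strategies for optimal dividends with simultaneous ruin of both branches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two branches of an insurer cover the shares $b_1,b_2$ of every claim and pay dividends until both surpluses are negative at once. Let branch one earn at least as much premium per unit share as branch two. Strietzel and Heinrich proved that bang strategies attain the optimal value if $b_1\le b_2$ and the initial capitals satisfy $x_1/b_1\ge x_2/b_2$, and they left the other cases open. We show that neither assumption can be dropped and find, for fixed shares, the exact worst-case ratio of the optimal value to the best bang value. It is $b_1/b_2$ if only the first assumption fails, and it is infinite if the second is dropped. If the branch holding the reserve may change once, the exact worst-case ratio over all claim distributions and initial capitals falls to $\max\{1,2-b_2/b_1\}<2$. For $b_1>b_2$, no fixed number of changes attains the optimal value in all models.

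**Keywords:** bang strategy; degenerate risk model; dividends; simultaneous ruin; time reversal

## 1. Introduction

An insurer that pays dividends has to weigh early payments against the protection given by a reserve. If it has two branches and survives as long as one of them is solvent, it must also decide which branch holds that reserve. This paper measures what is lost when that decision is made once and for all.

For a single branch, the dividend problem goes back to De Finetti [1]. Gerber [2] established the optimality of band strategies in the Cramér–Lundberg model, and barrier strategies for spectrally negative Lévy processes are analyzed in [3,4]. The book [5] presents the dynamic programming approach.

We work in the *degenerate bivariate risk model*. Let $S(t)=\sum_{n\le N(t)}U_n$ be a compound Poisson process with rate $\lambda>0$ and non-negative claims with distribution $F$. The surpluses of the branches are

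$$X_i(t)=x_i+c_it-b_iS(t),\qquad i=1,2,$$

where $c_i,b_i>0$ and $b_1+b_2=1$. The branches are labeled so that

$$c_1/b_1\ge c_2/b_2. \tag{1}$$

Ruin probabilities for this model were obtained in [6]. Dividends until the first branch is ruined are studied in [7,8], and related problems for companies that may transfer capital in [9,10].

The closest work is that of Strietzel and Heinrich [11], who maximize dividends until *simultaneous* ruin. They introduce *bang strategies*, in which one fixed branch always pays as much as it can, and they divide the solvency set $\mathcal S=\mathbb R^2\setminus\mathbb R^2_{<0}$ into

$$\mathcal D_1=\{\mathbf x\in\mathcal S: x_1/b_1\ge x_2/b_2\},\qquad \mathcal D_2=\{\mathbf x\in\mathcal S: x_1/b_1\le x_2/b_2\}.$$

They prove that bang strategies attain the optimal value if $b_1\le b_2$ and $\mathbf x\in\mathcal D_1$. The cases $b_1>b_2$ and $\mathbf x\in\mathcal D_2$ are posed as open questions in [11, Section 4]. For $b_1\le b_2$ and $\mathbf x\in\mathcal D_2$, the best bang value is proposed there as an approximation.

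Here we determine how far that theorem extends. For fixed shares, the supremum over all remaining parameters of the ratio between the optimal and the restricted value is as follows.

| Strategies | Initial capital | Worst-case ratio |
|---|---|---|
| bang | $\mathcal D_1$ | $\max\{1,b_1/b_2\}$ |
| bang | $\mathcal D_1\cap\mathcal D_2$ | $\max\{1,2-b_2/b_1\}$ |
| bang | $\mathcal D_2$ | $\infty$ |
| at most one switch | $\mathcal S$ | $\max\{1,2-b_2/b_1\}$ |

A *switch* is a change of the branch that keeps the company solvent. The upper bounds hold for every claim distribution. The lower bounds need only exponential claims, non-negative capitals and positive safety loadings. Thus bang strategies carry no uniform guarantee, whereas one switch always secures more than half of the optimal value. For $b_1>b_2$ we also show that $k$ switches can lose a fraction $k^{-1-o(1)}$ of the value. This exponent is sharp among models with $x_1\ge0$ whose discount rate $q$ satisfies $\lambda/q\le k^2$.

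Section 2 fixes the notation. Section 3 proves the upper bounds by means of a time-reversal inequality, and Section 4 constructs the matching examples. Section 5 treats several switches.

## 2. Preliminaries

We measure each branch in units of its share and put

$$y_i=x_i/b_i,\qquad p_i=c_i/b_i,\qquad \delta=p_1-p_2\ge0,\qquad Z_i(t)=p_it-S(t).$$

Let $\overline Z_i(t)=\sup_{s\le t}Z_i(s)$ and $O=\overline Z_2-Z_2$. For $y\ge 0$ set

$$\tau_i^y=\inf\{t:Z_i(t)<-y\},\qquad T_y=\inf\{t:Z_2(t)=y\}.$$

Bold letters denote pairs, and $a^\pm=\max\{\pm a,0\}$.

**Definition 1.** An *admissible strategy* is a pair $\mathbf D$ of adapted, non-decreasing, right-continuous processes with $\mathbf D(0-)=\mathbf 0$ such that the controlled surpluses $Y_i=y_i+Z_i-D_i$ satisfy

$$\int_{[0,\infty)}\mathbb 1_{\{Y_i(t)<0\}}\,dD_i(t)=0,\qquad i=1,2.$$

We write $M=Y_1\vee Y_2$. The ruin time is $\tau=\inf\{t:M(t)<0\}$, and $\mathbf D$ is constant from $\tau$ on.

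This is the class considered in [11], written in right-continuous form. Branch $i$ has paid $b_iD_i(t)$ by time $t$, and only a claim can make it negative.

Let $q>0$ be the discount rate, $\xi$ an independent $\operatorname{Exp}(q)$ time, and $\zeta=\tau\wedge\xi$. The expected discounted dividends and the optimal value are

$$V^{\mathbf D}=\mathbb E[\mathbf b\cdot\mathbf D(\zeta)],\qquad V=\sup_{\mathbf D}V^{\mathbf D}.$$

We suppress the argument $\mathbf x$. For claims with finite mean, Wald's identity gives

$$\mathbb E D_i(\zeta)=y_i+(p_i-\lambda\mathbb EU_1)\,\mathbb E\zeta-\mathbb EY_i(\zeta). \tag{2}$$

**Definition 2.** In a *bang strategy of type $i$*, the other branch $j$ pays the maximal amount $D_j=(y_j+\overline Z_j)^+$ until ruin. Let $V^{*i}$ be the supremum of the values of these strategies, and let $V^*=V^{*1}\vee V^{*2}$.

A path has at least $k$ *switches* if there are times $t_0<\dots<t_k<\tau$ at which the two branches are negative in alternation. Let $V_k$ be the supremum of $V^{\mathbf D}$ over strategies with at most $k$ switches almost surely.

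If $y_i\ge0$, a bang strategy of type $i$ is ruined as soon as $Y_i$ becomes negative, so it has no switch.

The next lemma is a version of the comparison of offsets in [11, Section 4].

**Lemma 3.** *For every admissible strategy, $i=1,2$ and $0\le s\le t$,*

$$Y_i^-(t)\le Y_i^-(s)+\sup_{s\le r\le t}\big(Z_2(r)-Z_2(t)\big).$$

*In particular, $Y_i\ge-O$ if $y_i\ge0$.*

*Proof.* Admissibility gives $D_i(t)\le D_i(s)\vee\sup_{s\le r\le t}(y_i+Z_i(r))$. Subtract $y_i+Z_i(t)$ and use $Z_1(r)-Z_1(t)\le Z_2(r)-Z_2(t)$ for $r\le t$. ∎

## 3. Upper bounds for the optimal value function

From now on let $\gamma=(1-b_2/b_1)^+$.

**Theorem 4.** *In every model satisfying (1):*

1. *$V\le\max\{1,b_1/b_2\}\,V^{*1}$ on $\mathcal D_1$;*
2. *$V\le V^{*1}+\gamma V^{*2}$ on $\mathcal D_1\cap\mathcal D_2$;*
3. *$V\le(1+\gamma)V_1$ on $\mathcal S$.*

The last two assertions rest on a comparison of the functions

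$$\Psi_{ij}(y)=\mathbb E\,\overline Z_j(\tau_i^y\wedge\xi),\qquad y\ge0 .$$

Here $\Psi_{ij}(y)$ is what branch $j$ can pay per unit share from zero capital, while branch $i$ starts at $y$, pays nothing and holds the reserve. Branch one both pays faster and survives longer, so there is no pathwise order between the quantities defining $\Psi_{12}$ and $\Psi_{21}$. We compare them by time reversal. This tool is classical; see [12, Lemma 3.4], and [13] for its use with several branches.

**Lemma 5.** *For all $y\ge0$ we have $\Psi_{12}(y)\le (p_2/p_1)\,\Psi_{21}(y)$.*

*Proof.* Define

$$A_{ij}^y(t)=\Big\{\inf_{s\le t}Z_i(s)\ge-y,\ Z_j(t)=\overline Z_j(t)\Big\}.$$

Since $d\overline Z_j=p_j\mathbb 1_{\{Z_j=\overline Z_j\}}dt$, we have

$$\Psi_{ij}(y)=p_j\int_0^\infty e^{-qt}\,\mathbb P(A^y_{ij}(t))\,dt .$$

Put $\pi=\mathbb E[e^{-qT_y};T_y<\tau_2^0]>0$, and note that $Z_1(T_y)\ge Z_2(T_y)=y$.

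Suppose that $T_y<\tau^0_2$, that $T_y\le t$, and that the increments after $T_y$ satisfy $A^y_{12}(t-T_y)$. Then $A^0_{12}(t)$ holds and $Z_2(t)\ge y$. By the strong Markov property,

$$\pi\,\frac{\Psi_{12}(y)}{p_2}\le\int_0^\infty e^{-qt}\,\mathbb P\big(A_{12}^0(t),\,Z_2(t)\ge y\big)\,dt. \tag{3}$$

Next suppose that $A^0_{21}(t)$ holds and $Z_2(t)\ge y$. As $Z_2$ has no upward jumps, $T_y\le t<\tau_2^0$, and the increments after $T_y$ satisfy $A^y_{21}(t-T_y)$. Hence

$$\int_0^\infty e^{-qt}\,\mathbb P\big(A_{21}^0(t),\,Z_2(t)\ge y\big)\,dt\le\pi\,\frac{\Psi_{21}(y)}{p_1}. \tag{4}$$

Reversing the claim process on $[0,t]$ preserves its law and the value of $Z_2(t)$. For both $i$ simultaneously, it interchanges the events $\{\inf_{s\le t}Z_i(s)\ge0\}$ and $\{Z_i(t)=\overline Z_i(t)\}$. It therefore interchanges $A^0_{12}(t)$ and $A^0_{21}(t)$, so the integrals in (3) and (4) are equal. ∎

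*Proof of Theorem 4.* Fix an admissible $\mathbf D$. Let $\sigma$ be the first time at which $Y_1-Y_2$ is zero or has the sign opposite to $y_1-y_2$, with $\sigma=0$ if $y_1=y_2$. On $\{\sigma<\tau\}$ put $m=M(\sigma)\ge0$.

Claims do not change $Y_1-Y_2$, so both surpluses are at least $m$ just before the payments at time $\sigma$. Splitting these payments in two, we may regard the process as passing through $(m,m)$. We mark the process restarted there by primes:

$$Z_i'(t)=Z_i(\sigma+t)-Z_i(\sigma),\qquad Y_i'(t)=Y_i(\sigma+t),\qquad D_i'=m+Z_i'-Y_i'.$$

Define strategies $\widetilde{\mathbf D}$ and $\widehat{\mathbf D}$ that agree with $\mathbf D$ until it reaches $(m,m)$. From there they pay, until their own ruin times,

$$\widetilde{\mathbf D}'(t)=\big(D_1'(t)\wedge(\delta t+D_2'(t)),\ m+\overline{Z'_2}(t)\big),\qquad \widehat{\mathbf D}'(t)=\big(m+\overline{Z'_1}(t),\ 0\big).$$

The first continuation is the construction of [11, Section 4]. By Lemma 3 it satisfies

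$$\widetilde Y_1'=Y_1'\vee Y_2',\qquad \widetilde Y_2'=-O'\le Y_1'\wedge Y_2'.$$

So $\widetilde{\mathbf D}$ is admissible and has the same ruin time as $\mathbf D$. Under either new strategy, only one fixed branch can be negative before $\sigma\wedge\tau$, and only one fixed branch between $\sigma$ and ruin. Thus both have at most one switch.

Put $G=(Y_2'-Y_1')^+$. Up to ruin,

$$D_1'=\widetilde D_1'+G,\qquad D_2'+G=m+Z_2'-Y_1'\wedge Y_2'\le\widetilde D_2'.$$

Hence $\mathbf b\cdot\mathbf D'\le\mathbf b\cdot\widetilde{\mathbf D}'+(b_1-b_2)G$ and $0\le G\le\widetilde D_2'$. It follows that

$$V^{\mathbf D}\le V^{\widetilde{\mathbf D}}+(b_1-b_2)^+R,\qquad R:=\mathbb E\big[\widetilde D_2'(\zeta-\sigma);\sigma<\zeta\big].$$

Clearly $b_2R\le V^{\widetilde{\mathbf D}}$. Moreover $M'\le m+Z_1'$, so the strong Markov property and Lemma 5 give

$$R\le\mathbb E[m+\Psi_{12}(m);\sigma<\zeta]\le\mathbb E[m+\Psi_{21}(m);\sigma<\zeta]\le V^{\widehat{\mathbf D}}/b_1 .$$

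We obtain

$$V^{\mathbf D}\le\max\{1,b_1/b_2\}\,V^{\widetilde{\mathbf D}}\qquad\text{and}\qquad V^{\mathbf D}\le V^{\widetilde{\mathbf D}}+\gamma V^{\widehat{\mathbf D}}.$$

The second inequality proves assertion 3. If $\mathbf x\in\mathcal D_1$, then $\widetilde Y_1\ge\widetilde Y_2$ throughout. Letting branch two pay maximally from time zero then leaves the ruin time unchanged, so $V^{\widetilde{\mathbf D}}\le V^{*1}$. This proves assertion 1. If $y_1=y_2$, then in addition $\widehat{\mathbf D}$ is a bang strategy of type 2, which proves assertion 2. ∎

## 4. The price of bang strategies

We now show that the ratios given by Theorem 4 are best possible, and that bang strategies admit no such bound on $\mathcal D_2$.

**Theorem 6.** *Fix $b_1,b_2>0$ with $b_1+b_2=1$. Take the following suprema over all $\lambda,F,\mathbf c,q$ satisfying (1) and all $\mathbf x$ in the indicated set. Then*

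$$\sup_{\mathcal D_1}\frac V{V^*}=\max\Big\{1,\frac{b_1}{b_2}\Big\},\qquad \sup_{\mathcal D_2}\frac V{V^*}=\infty,$$

$$\sup_{\mathcal D_1\cap\mathcal D_2}\frac V{V^*}=\sup_{\mathcal S}\frac V{V_1}=\max\Big\{1,2-\frac{b_2}{b_1}\Big\}.$$

*The suprema are unchanged if we require exponential claims, $x_1,x_2\ge0$ and $c_i>b_i\lambda\mathbb EU_1$ for $i=1,2$.*

### A nearly critical family

One family of models gives all four lower bounds. Fix $\theta>0$, let $q\downarrow0$, and set

$$H=q^{-1/2},\qquad \ell=\log H,\qquad \kappa=\sqrt{\theta\ell},$$

$$\lambda=1,\qquad U_1\sim\operatorname{Exp}(1),\qquad p_2=1,\qquad p_1=1+\delta,\qquad\delta=\kappa/H. \tag{5}$$

There are two sources of dividends of order $\ell$. The first is the drift $\delta$, which yields this order only if branch one eventually holds the reserve. The second is the running maximum of a nearly driftless process, which is paid out by the branch that does not hold the reserve. By switching, branch one can collect both.

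Let $r_i>0>-s_i$ be the roots of $p_iz^2+(p_i-1-q)z-q$. Then

$$s_2\le 1/H\le r_2,\qquad s_1\sim\kappa/H,\qquad r_1\sim1/(\kappa H).$$

We use the following standard facts for exponential claims; see [3] and [12, Chapter 8].

- When a non-negative branch first becomes negative, its deficit is $\operatorname{Exp}(1)$ and independent of the time. By lack of memory this holds under every strategy, and also for $M$.
- We have $\mathbb Ee^{-q\tau_i^y}=(1-s_i)e^{-s_iy}$ and $\mathbb E\overline Z_2(\xi)=1/r_2$.
- Optional stopping for $Z_2$ gives $\mathbb P(T_z<\tau_2^y)=(1+y)/(1+y+z)$.
- For $0\le z\le H$, the barrier strategy at level $H$ for $z+Z_1$ has value $w(z)/w'(H)$, where $w(z)=(1+r_1)e^{r_1z}-(1-s_1)e^{-s_1z}$.

In particular, $h_i(y):=\mathbb E[\tau_i^y\wedge\xi]$ satisfies

$$1-e^{-s_i(1+y)}\le q\,h_i(y)\le s_i(1+y). \tag{6}$$

The upper bound for $i=2$ holds for any discount rate. Applying it with rate $1/t$ gives

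$$\mathbb E[\tau_2^y\wedge t]\le 2t\,\mathbb E\big[1-e^{-\tau_2^y/t}\big]\le2(1+y)\sqrt t. \tag{7}$$

**Lemma 7.** *In model (5), uniformly in $y\ge0$ as $q\downarrow0$,*

$$\delta h_1(y)\le(1+o(1))\,\theta\ell\,(1+y), \tag{8}$$

$$\Psi_{22}(y)\le\Psi_{12}(y)\le\Psi_{21}(y)\le(1+o(1))\,\ell\,(1+y), \tag{9}$$

$$\theta\Psi_{22}(y)+\delta h_2(y)\le(1+o(1))\,\delta h_1(y). \tag{10}$$

*Proof.* Inequality (6) gives (8) and $\delta h_2(y)\le\kappa(1+y)$.

Put $u=(1+y)/H$. We have

$$\Psi_{22}(y)=\int_0^\infty\mathbb P(T_z<\tau_2^y\wedge\xi)\,dz\le\mathbb E\overline Z_2(\xi)\le H .$$

If $u\le1$, split the integral at $z=H-1-y$. The first part is at most $(1+y)\log(1/u)$. By the strong Markov property, the second is at most $uH$. Thus for all $u$,

$$\Psi_{22}(y)\le H\min\big\{1,\ u(1+\log^+(1/u))\big\}. \tag{11}$$

Since $u\ge 1/H$, this is at most $(1+y)(1+\ell)$. Now (9) follows from $\tau_2^y\le\tau_1^y$, Lemma 5 and $\Psi_{21}\le\Psi_{22}+\delta h_2$.

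For (10), note that (6) gives, uniformly in $y$,

$$\delta h_1(y)\ge(1-o(1))\,H\kappa\,(1-e^{-\kappa u}).$$

If $u\le\kappa^{-2}$, the right side is $(1-o(1))\theta\ell(1+y)$, while the left side of (10) is at most $(\theta\ell+\theta+\kappa)(1+y)$. If $u>\kappa^{-2}$, then (11) gives

$$\Psi_{22}(y)\le H\min\{1,u(1+2\log\kappa)\}=o(\delta h_1(y)),$$

and (10) follows from $h_2\le h_1$. ∎

**Proposition 8.** *In model (5), for fixed $y_1,y_2\ge0$,*

$$\liminf_{q\downarrow0}V/\ell\ge b_1(1+\theta)\big(1+(y_1\vee y_2)\big).$$

*Proof.* Write $y=y_2$, and put $t_q=H^2/\ell^2$ and $a=\delta t_q-y$. Then

$$qt_q\to0,\qquad\delta\sqrt{t_q}\to0,\qquad\log a\sim\ell .$$

Let branch two pay nothing, so that $\tau\ge\tau_2^y$. Up to time $t_q$, let branch one pay $D_1=\overline Z_1\wedge a$. This is admissible because $y_1\ge0$. By (7), the expected discounted amount paid up to $t_q$, per unit share, is at least

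$$e^{-qt_q}\int_0^a\mathbb P(T_z<\tau_2^y\wedge t_q)\,dz\ \ge\ e^{-qt_q}\left(\int_0^a\frac{1+y}{1+y+z}\,dz-\frac{2a(1+y)}{\sqrt{t_q}}\right)\sim(1+y)\ell .$$

On $\{\tau_2^y>t_q\}$, the choice of $a$ gives $Y_1(t_q)\ge y+Z_2(t_q)\ge0$. On this event, let branch one continue with the barrier strategy at level $H$.

We have $w'(H)\sim r_1$, $w(z)\ge1-e^{-s_1(1+z)}$ and $s_1H\to\infty$. The barrier value increases with the initial level. So, uniformly in $z\ge0$, its value from level $z$ or higher is at least

$$(1-o(1))\frac{1-e^{-s_1(1+z)}}{r_1}\ge(1-o(1))\,\frac{s_1}{r_1}\,\big[(1+z)-s_1(1+z)^2\big],$$

where $s_1/r_1\sim\theta\ell$.

Let $W=1+y+Z_2(\tau_2^y\wedge t_q)$. Then $\mathbb EW=1+y$, and $W$ has mean zero on $\{\tau_2^y\le t_q\}$. Therefore $\mathbb E[W;\tau_2^y>t_q]=1+y$. Also, by (7),

$$s_1\mathbb EW^2=s_1\big((1+y)^2+2\,\mathbb E[\tau_2^y\wedge t_q]\big)\to0 .$$

The payments after $t_q$ thus contribute at least $(1-o(1))\theta\ell(1+y)$ per unit share. Altogether,

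$$V\ge(1-o(1))\,b_1(1+\theta)(1+y_2)\,\ell,\qquad\text{uniformly in }y_1\ge0. \tag{12}$$

If $y_1>y_2$, fix $z>0$ and pay nothing before $T_z$. On $\{T_z<\tau_2^{y_1}\}$ the company survives until $T_z$, with $Y_1(T_z)\ge0$ and $Y_2(T_z)=y_2+z$. The law of $Z_2$ does not depend on $q$. Applying (12) from time $T_z$ therefore gives

$$\liminf_{q\downarrow 0} V/\ell\ge\frac{1+y_1}{1+y_1+z}\,b_1(1+\theta)(1+y_2+z).$$

Let $z\to\infty$. ∎

**Proposition 9.** *In model (5), for fixed $y_1,y_2\ge0$,*

$$\limsup_{q\downarrow0}V^{*1}/\ell\le(b_1\theta+b_2)(1+y_1),\qquad\limsup_{q\downarrow0}V^{*2}/\ell\le b_1(1+y_2).$$

*If $b_1>b_2$, $\theta=\gamma$ and $(y_1,y_2)=(y,0)$, then*

$$\limsup_{q\downarrow0}V_1/\ell\le b_1(1+y+\gamma).$$

*Proof.* For a bang strategy of type $i$ we have $\tau\le\tau_i^{y_i}$ and $\mathbb EY_i^-(\zeta)\le1$. Applying (2) to branch $i$ gives

$$V^{*1}\le b_1\big(y_1+\delta h_1(y_1)+1\big)+b_2\big(y_2+\Psi_{12}(y_1)\big),$$

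$$V^{*2}\le b_1\big(y_1+\Psi_{21}(y_2)\big)+b_2(y_2+1).$$

The first two claims follow from (8) and (9).

For the last claim, let $\mathbf D$ have at most one switch. Since $M\le y+Z_1$, we have $\tau\le\tau_1^y$, and hence $\mathbb EO(\zeta)=\mathbb E\overline Z_2(\zeta)\le\Psi_{12}(y)$. Lemma 3 gives $Y_1^-+Y_2^-\le O+M^-$, and $\mathbb EM^-(\zeta)\le 1$. As $b_1-b_2=b_1\theta$, identity (2) yields

$$V^{\mathbf D}\le b_1y+b_2\big(\Psi_{12}(y)+1\big)+b_1\big(\delta\,\mathbb E\zeta+\theta\,\mathbb EY_1^-(\zeta)\big). \tag{13}$$

Let $\eta\le\tau\wedge\tau_2^0$ be the first time at which $Y_2<0$. By Lemma 3,

$$\mathbb E[Y_1^-(\zeta);\zeta\le\eta]\le\mathbb EO(\eta\wedge\xi)\le\Psi_{22}(0).$$

On $\{\eta<\tau\}$ we have $Y_1(\eta)\ge0$. There, let $\sigma\le\tau$ be the next time at which $Y_1<0$, and put $\sigma=\infty$ elsewhere. Then $Y_1^-(\zeta)=0$ on $\{\eta<\zeta<\sigma\}$, and $\mathbb E[Y_1^-(\sigma);\sigma\le\zeta]\le1$.

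On $\{\sigma<\zeta\}$ put $m=Y_2(\sigma)\ge0$. The only switch has been used, so ruin occurs when $Y_2$ next becomes negative. Lemma 3 with $s=\sigma$, the strong Markov property and Wald's identity for $Z_2$ now give

$$\mathbb EY_1^-(\zeta)\le\Psi_{22}(0)+1+\mathbb E[\Psi_{22}(m);\sigma<\zeta],$$

$$\mathbb E\zeta\le\mathbb E[\sigma\wedge\zeta]+\mathbb E[h_2(m);\sigma<\zeta].$$

Because $\tau\le\tau_1^y$ and $m\le y+Z_1(\sigma)$, the strong Markov property also gives

$$\mathbb E[\sigma\wedge\zeta]+\mathbb E[h_1(m);\sigma<\zeta]\le h_1(y).$$

Combining these three inequalities with (10), we obtain, uniformly in $\mathbf D$,

$$\delta\,\mathbb E\zeta+\theta\,\mathbb EY_1^-(\zeta)\le(1+o(1))\,\delta h_1(y)+\theta\big(\Psi_{22}(0)+1\big).$$

Insert this into (13), and use (8), (9) and $b_1\theta+b_2=b_1$. ∎

*Proof of Theorem 6.* Theorem 4 gives the upper bounds, and all ratios are at least one. The other lower bounds follow from Propositions 8 and 9.

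For arbitrary shares, take $(y_1,y_2)=(0,y)$ with $b_1y\ge b_1\theta+b_2$. Then $\mathbf x\in\mathcal D_2$ and $\liminf V/V^*\ge1+\theta$. Let $\theta\to\infty$.

Now let $b_1>b_2$.

- Take $(y_1,y_2)=(b_1/b_2,0)$. Then $\mathbf x\in\mathcal D_1$ and $\liminf V/V^*\ge b_1(1+\theta)/(b_1\theta+b_2)$. Let $\theta\downarrow0$.
- Take $y_1=y_2=0$ and $\theta=\gamma$. Then $\liminf V/V^*\ge1+\gamma$.
- Take $(y_1,y_2)=(y,0)$ and $\theta=\gamma$. Then $\liminf V/V_1\ge(1+\gamma)(1+y)/(1+y+\gamma)$. Let $y\to\infty$.

In (5), branch two has zero safety loading. To make both loadings positive, decrease $\lambda$ slightly and keep all other parameters fixed. Regard strategies as functionals of the claim path. The claim laws for rates $\lambda$ and $\lambda'$ are equivalent on $[0,t]$, so the strategy classes do not change. Their total variation distance on $[0,t]$ is at most $|\lambda-\lambda'|t$. Moreover,

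$$V^{\mathbf D}=\int_0^\infty qe^{-qt}\,\mathbb E[\mathbf b\cdot\mathbf D(t)]\,dt,\qquad \mathbf b\cdot\mathbf D(t)\le x_1+x_2+(c_1+c_2)t .$$

Hence $V$, $V^*$ and $V_1$ are continuous in $\lambda$, which proves the last assertion. ∎

**Remark 10.** The values in these examples are of order $\log(1/q)$, so the limits are approached slowly. Theorem 6 concerns uniform guarantees and does not exclude that bang strategies perform well for moderate parameters.

## 5. Strategies with several switches

For $b_1\le b_2$ we have $V=V_1$. For $b_1>b_2$, no fixed number of switches suffices.

**Theorem 11.** *Let $b_1>b_2$ and $\varepsilon>0$. For every sufficiently large $k$ there is a model with constant claims, positive safety loadings, $\lambda/q=O(k)$ and $\mathbf x\in\mathcal D_1\cap\mathcal D_2$ in which*

$$V\ge(1+k^{-1-\varepsilon})\,V_k .$$

*Proof.* Let $\lambda=1$ and let all claims equal one. Fix an integer $n\ge2$, and then $p_2\ge2$, such that

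$$\alpha:=\frac2{n-3/2}<\varepsilon,\qquad b_1(n-\tfrac12)\ge b_2(n+\tfrac12),\qquad\frac n{p_2}+\frac1{p_2-1}\le\frac{b_2}8 .$$

Take $y_1=y_2=n$ and $p_1=q^{-\alpha}$ with $q$ small, so that $q^{-2}=p_1^{\,n-3/2}$. Constants $C$ below do not depend on $q$, $k$ or the strategy.

Put $\mu=c_1+c_2-1\sim b_1p_1$ and $P=\mathbb P(\tau<\xi)$. Then $\mathbb E\zeta=(1-P)/q$, and (2) gives

$$V^{\mathbf D}=n+\frac\mu q-K^{\mathbf D},\qquad K^{\mathbf D}:=\frac\mu qP+\mathbb E[\mathbf b\cdot\mathbf Y(\zeta)].$$

The process $O$ is the workload of an initially empty M/D/1 queue with speed $p_2$. It is stochastically dominated by the stationary workload, so the Pollaczek–Khinchine formula gives

$$\mathbb P(O(\xi)>0)\le\frac1{p_2},\qquad \mathbb EO(\xi)\le\frac1{p_2-1}.$$

*Step 1: a strategy with many switches.* Let branch two use the barrier $n$, so that $Y_2=n-O$. Let branch one use the barrier $0$ while $O=0$, and the barrier $n$ while $O>0$. By Lemma 3, $\mathbf Y=(0,n)$ just before each busy period of $O$.

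Suppose ruin occurs at a claim time $t$. If branch one has paid nothing in the current busy period, count the claims from the start of that period. Otherwise, count them from the last time it was at level $n$. In both cases we find some $j>n$ such that $j$ claims, including the one at $t$, fall within a time span of at most $j/p_1$. The compensation formula yields

$$P\le\frac1q\sum_{j>n}\frac{(j/p_1)^{j-1}}{(j-1)!}\le\frac1q\sum_{j>n}e^jp_1^{1-j}\le\frac{Cp_1^{-n}}q .$$

Thus $\mu P/q\le Cp_1^{-1/2}\to0$, and

$$K^{\mathbf D}\le b_2n+n/p_2+o(1). \tag{14}$$

*Step 2: strategies with at most $k\ge1$ switches.* Define

$$B_1=\{\mathbf z:z_1\vee z_2<n-\tfrac12\},\qquad B_2=\{\mathbf z:z_1<1,\ z_2<n+1\},$$

and let $P_j=\mathbb P(\xi<\tau,\mathbf Y(\xi)\in B_j)$.

From $B_1$, the arrival of $n$ claims within time $\Delta=1/(2p_1)$ forces ruin. This has probability at least $p_1^{-n}/C$, so

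$$P_1\le Cp_1^n\,\mathbb P(\xi<\tau\le\xi+\Delta)\le Cp_1^n(e^{q\Delta}-1)P\le Cp_1^{1/2}P/q .$$

Call a claim time $t\le\tau$ *marked* if $\mathbf Y(t-)\in B_2$ and exactly $n+1$ further claims arrive in $(t,t+1/p_2]$. Then $Y_1(t)<0$, and either ruin occurs by $t+1/p_2$ or $Y_2(t+1/p_2)<0$. So the interval $[t,t+1/p_2]$ contains a switch or the ruin time.

Each such interval contains at most $n+2$ marked times. Selecting disjoint intervals greedily shows that there are at most $(n+2)(k+1)$ marked times. By the strong Markov property and the compensation formula, their expected number is

$$\mathbb P\big(N(1/p_2)=n+1\big)\ \mathbb E\int_0^\tau\mathbb 1_{B_2}(\mathbf Y(t))\,dt\ \ge\ \frac{P_2}{Cq}.$$

Hence $P_2\le Ckq$.

Outside $B_1\cup B_2$, we have $z_1\ge n-\frac12$, or $z_2\ge n+1$, or both $z_1\ge1$ and $z_2\ge n-\frac12$. In each case $b_1z_1^++b_2z_2^+\ge b_2(n+\frac12)$. For the negative parts, Lemma 3 and $O(\zeta)\le O(\xi)+p_2(\xi-\zeta)$ give

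$$\mathbb E[b_1Y_1^-(\zeta)+b_2Y_2^-(\zeta)]\le\frac1{p_2-1}+\frac{p_2P}q .$$

Consequently,

$$K^{\mathbf D}\ge\frac{\mu-p_2}qP+b_2(n+\tfrac12)(1-P-P_1-P_2)-\frac1{p_2-1}.$$

For small $q$, the first term absorbs the contributions of $P$ and $P_1$, because $\mu\sim b_1p_1$. So there is a constant $C_0$ with

$$K^{\mathbf D}\ge b_2(n+\tfrac12)-C_0kq-\frac1{p_2-1}. \tag{15}$$

Choose $q=b_2/(8C_0k)$. By (14) and (15), $V-V_k\ge b_2/4-o(1)$ as $k\to\infty$. Finally, $V_k\le n+(c_1+c_2)/q\le Ck^{1+\alpha}$, and $\alpha<\varepsilon$. ∎

A standard geometric rounding argument gives a nearly matching bound in the other direction.

**Proposition 12.** *Let $\Lambda=1+\lambda/q$. In every model satisfying (1), for $x_1\ge0$ and $k\ge8$,*

$$V_k\ge\Big(1-\frac{9\log(k\Lambda)}k\Big)V .$$

*Proof.* Put $v=y_1+p_1/(\lambda+q)$. Paying maximally until the first claim shows that $V\ge b_1v$. Set

$$J=\lfloor(k-3)/2\rfloor\ge k/4,\qquad\beta=\frac{2\log(k\Lambda)}J,\qquad d_j=\frac vk\,e^{\beta j}\quad(0\le j\le J),$$

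so that $d_J=k\Lambda^2v$.

Given $\mathbf D$, let $\sigma_j=\inf\{t:D_1(t)>d_j\}$. Admissibility and right-continuity imply $Y_1(\sigma_j)\ge0$ whenever $\sigma_j<\infty$. Keep $D_2$, and replace $D_1$ by

$$\widetilde D_1(t)=\max\big(\{0\}\cup\{d_j:\sigma_j\le t\}\big)\le D_1(t).$$

The new strategy is admissible and is ruined no earlier than $\mathbf D$.

The times $\sigma_j$ cut the time axis into at most $J+2$ intervals. On each of them $\widetilde Y_1-Y_2$ is non-decreasing, so before ruin branch one cannot be negative after branch two has been. There are therefore at most $2J+3\le k$ switches.

Pathwise,

$$D_1-\widetilde D_1\le d_0+\beta D_1+(D_1-d_J)^+\le d_0+\beta D_1+\frac{D_1^2}{4d_J},$$

and $\mathbb ED_1(\zeta)^2\le\mathbb E(y_1+p_1\xi)^2\le2\Lambda^2v^2$. The loss of value is thus at most

$$\Big(\frac1k+\beta+\frac1{2k}\Big)V\le\frac{9\log(k\Lambda)}k\,V. \qquad ∎$$

**Corollary 13.** *Fix $b_1>b_2$. As $k\to\infty$, the supremum of $1-V_k/V$ over all models satisfying (1), $x_1\ge0$ and $\lambda/q\le k^2$ equals $k^{-1+o(1)}$.*

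Without the restriction on $\lambda/q$, Theorems 4 and 11 place the worst-case ratio $V/V_k$, for $b_1>b_2$, between $1+k^{-1-o(1)}$ and $2-b_2/b_1$. We do not know whether it tends to one as $k\to\infty$.
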